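# Tight Vapnik–Chervonenkis dimension bounds for quantum circuit learning at every width

Claude

*Autonomous unpublished manuscript*

**Keywords:** machine learning, quantum circuit, data re-uploading, VC dimension

## Abstract

A quantum circuit that uploads its $i$th input feature $n_i$ times has Vapnik–Chervonenkis (VC) dimension at most $D=\prod_i(2n_i+1)$, by a theorem of Chen, Sogabe, Shiba, Sakamoto and Sogabe. That bound ignores the number $n$ of qubits, and the accompanying lower bound is linear in the number of features. We determine the largest possible VC dimension, up to absolute constant factors, for every $n$ and all upload counts. It is
$$\Theta\big(\min\{D,\ 4^nL\log(2+R)\}\big),$$
where $L=\sum_i n_i$ and $R=L-\max_i n_i$. In particular, the logarithm is necessary, and the order $D$ is reached at $\frac12\log_2[D/(L\log(2+R))]+O(1)$ qubits.

## 1. Introduction

Quantum circuit learning (QCL) uses the expectation value of a variational circuit as a predictor for classical data [1]. Data re-uploading [2] enlarges the model by alternating input gates with trainable gates, so that uploads can be spent in place of qubits. For binary classification, the number of examples needed for distribution-free learning is governed by the VC dimension [3]. We ask how this dimension depends on the two resources together.

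Chen *et al* [4] proved the upper bound $D=\prod_i(2n_i+1)$ and constructed a $d$-feature circuit of VC dimension at least $2d+1$. With one upload per feature, they left open the gap between $2d+1$ and $3^d$. The underlying Fourier description [5] also gives Rademacher complexity bounds [6, 7]. Encoding-first circuits have VC dimension $O(4^n)$ [8]. Other upper bounds count trainable gates [9–11]. In particular, a fixed architecture with $G$ trainable two-qubit gates has pseudo-dimension $O(G\log G)$ [10].

Less is known about lower bounds. For one feature, a single qubit attains $D$ [12, 13]. For several features, parameter counting shows that narrow circuits cannot produce all Fourier series [12, 14], but it does not determine the VC dimension. For the related model of unconstrained tensor trains, Khavari and Rabusseau [15] gave upper and lower bounds that differ by a logarithm.

Here we prove matching bounds for all widths and upload counts. The upper bound adapts the polynomial method used in [9, 10, 15]. The main contribution is the lower bound. It must respect unitarity, exceed the parameter count by a logarithmic factor, and lose only a constant factor against $D$ rather than a constant per feature.

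Section 2 fixes the model and lists the quoted results. Section 3 states and proves the two theorems, and section 4 discusses their consequences and limits.

## 2. Preliminaries

We write $\log$ for $\log_2$ and $[\![\cdot]\!]$ for the indicator of a statement. Constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ are absolute.

### 2.1. Quantum circuit learning

We use the model of [4]. An input $x\in[-1,1]^d$ enters an $n$-qubit circuit $U_\theta(x)$ through single-qubit gates $R_Y(\phi_i(x_i))$ or $R_Z(\phi_i(x_i))$, where the maps $\phi_i:[-1,1]\to[-\pi,\pi]$ are fixed. Feature $i$ is uploaded $n_i$ times. All other gates are unitaries independent of $x$, with no restriction on their structure. For a fixed observable $O$ and $\rho_0=(|0\rangle\langle0|)^{\otimes n}$, the hypotheses are
$$x\mapsto\operatorname{sgn}\big(\operatorname{Tr}[O\,U_\theta(x)\rho_0U_\theta(x)^\dagger]+c\big),\qquad c\in\mathbb R .$$

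Order the features so that $n_0\ge\dots\ge n_{d-1}\ge1$, and put
$$L=\sum_in_i,\qquad R=L-n_0,\qquad D=\prod_i(2n_i+1),\qquad z_i=e^{\mathrm i\phi_i(x_i)}.$$
Let $\mathcal V$ be the largest VC dimension of such a hypothesis set with these values of $n,n_0,\dots,n_{d-1}$. It is nondecreasing in $n$. Our constructions use $\phi_i=\pi x_i$, uploads $R_Z(\phi_i)\propto\operatorname{diag}(1,z_i)$, and arbitrary trainable unitaries before, between and after the uploads.

### 2.2. Statistical learning theory

A family of real functions *strictly shatters* a finite set if it produces every sign pattern there with nonzero values. We quote five results.

* **(F1)** If $f_w(x)$ is, for each $x$, a polynomial of degree at most $g$ in $w\in\mathbb R^K$, then $\{\operatorname{sgn}f_w\}$ has VC dimension at most $2K\log(12g)$ [16, 17], [3, Theorem 8.3].
* **(F2)** A family of at least $e^{cN}$ sign patterns on $N$ points shatters at least $c'N$ of them, where $c'>0$ depends only on $c>0$. This follows from the Sauer–Shelah lemma [3].
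* **(F3)** Under a measure of mass at most one, a class of VC dimension $v$ has an $\epsilon$-net, for the measure of disagreement, of size at most $e(v+1)(2e/\epsilon)^v$ [18].
* **(F4)** Let $\theta\in\mathbb R^K$ be standard Gaussian and independent of $S$. If a function $\hat\theta$ of $(Y,S)$ satisfies $\mathbb E\|\theta-\hat\theta\|^2\le(1-c)K$ with $0<c<1$, then $I(\theta;Y\mid S)\ge cK/2$ nats. This follows from the Gaussian rate–distortion bound [19].
* **(F5)** A matrix trigonometric polynomial of degree at most $k$ that is positive semidefinite on $|z|=1$ equals $B(z)^\dagger B(z)$ there, for a square matrix polynomial $B$ of degree at most $k$ [20].

## 3. Main result

**Theorem 1 (Width-dependent upper bound).** *For all $n$ and all upload counts,*
$$\mathcal V\le\min\Big\{D,\ \big(4^{n+1}(L+1)+2\big)\log\big(24(R+1)\big)\Big\}.$$

**Proof.** The bound $D$ is Theorem 1 of [4]. For the other bound, cut the circuit at the $R$ uploads of features other than feature $0$. Up to a global phase, each of the $R+1$ pieces is a $2^n\times2^n$ matrix polynomial in $z_0$. The degrees sum to at most $n_0$, so the pieces are specified by at most $n_0+R+1=L+1$ complex matrices.

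Treat their entries and the threshold as free variables. For fixed $x$, the argument of the sign is a polynomial of degree at most $2R+2$ in $2\cdot4^n(L+1)+1$ real variables. Apply (F1). □

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and all upload counts,*
$$\mathcal V\ge c\,\min\{D,\ 4^nL\log(2+R)\}.$$

The proof uses two lemmas on building circuits and two lemmas on shattering. It is completed in sections 3.3 and 3.4.

### 3.1. Circuit constructions

A *schedule* is an ordering $i_1,\dots,i_L$ of the uploads. A *program* acts on an ordered list of finite-dimensional complex vector registers. The first and last registers are one-dimensional. Initially the first holds $1$ and all others hold $0$.

The program makes $2L$ *reads*, in the order $i_1,\dots,i_L,i_L,\dots,i_1$. A read of feature $i$ applies $z_i\Pi+\Pi^\perp$ to each register, with a freely chosen orthogonal projection $\Pi$ for each. At any time the program may also apply a unitary to a register, or add a linear image of a register to a later register. These choices do not depend on $x$. The output $p(x)$ is the final content of the last register.

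**Lemma 1 (Simulation).** *Consider programs with a common schedule and total dimension at most $2^{n-2}$. If the functions $\operatorname{Re}\big(p(x)\prod_iz_i^{-n_i}\big)$ strictly shatter $v$ inputs, then $\mathcal V\ge v$.*

**Proof.** We remove the additions by a degeneration of the kind used in border complexity [21]. Number the registers from $0$, and let $S_\epsilon$ multiply register $k$ by $\epsilon^k$. It commutes with reads and with the unitary steps. An addition is $I+E$, where $E$ maps register $k$ to a register $k'>k$. As $\epsilon\downarrow0$,
$$S_\epsilon^{-1}\exp\big(\epsilon^{k'-k}(E-E^\dagger)\big)S_\epsilon=\exp\big(E-\epsilon^{2(k'-k)}E^\dagger\big)\to I+E .$$
Replacing each addition by the unitary $\exp(\epsilon^{k'-k}(E-E^\dagger))$ therefore gives a positive multiple of $p(x)+o(1)$. This preserves finitely many strict signs.

We may now write $p=\langle\mathrm{last}|BA|\mathrm{first}\rangle$, where the unitaries $A$ and $B$ contain the first and last $L$ reads. Since $z(z\Pi+\Pi^\perp)^\dagger=z\Pi^\perp+\Pi$, the operator $\tilde B=(\prod_iz_i^{n_i})B^\dagger$ has reads in the same order as $A$. With a control qubit, the same $L$ reads thus prepare
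$$\big(|0\rangle A|\mathrm{first}\rangle+|1\rangle\tilde B|\mathrm{last}\rangle\big)/\sqrt2 .$$
The expectation of $X$ on that qubit is the required function. Each read costs one upload, up to a global phase: flip an ancilla on the range of $\Pi$, apply $R_Z(\phi_i)$ to it, and undo the flip. □

The next lemma applies the standard completion and factorization of quantum signal processing [22, 23].

**Lemma 2 (Interpolation).** *Let $\zeta_c=e^{2\pi\mathrm ic/\ell}$ for $0\le c<\ell$.*

*(a) Given $U_c\in U(q)$, some sequence of unitaries and $2\ell-2$ reads of one feature on $\mathbb C^q\oplus\mathbb C^q$ maps $(v,0)$ to $(U_cv,0)$ whenever $z=\zeta_c$.*

*(b) Given angles $\theta_c$, some one-qubit circuit with $2\ell-2$ uploads equals $R_Z(\theta_c)$, up to phase, whenever $z=\zeta_c$.*

**Proof.** On the unit circle, the functions $g_c(z)=|\ell^{-1}\sum_{r=0}^{\ell-1}(z/\zeta_c)^r|^2$ are nonnegative and sum to one. Also $g_c(\zeta_c)=1$. Hence
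$$A(z)=\sum_c(z/\zeta_c)^{\ell-1}g_c(z)U_c$$
is a contractive polynomial of degree at most $k=2\ell-2$ with $A(\zeta_c)=U_c$. Apply (F5) to $I-A^\dagger A$ to obtain an isometry $\binom AB=\sum_{r=0}^kC_rz^r$. Necessarily $B(\zeta_c)=0$.

If $k\ge1$, isometry implies $C_0^\dagger C_k=0$. Choose a rank-$q$ projection $\Pi$ with $\Pi C_k=C_k$ and $\Pi C_0=0$. Multiplication by $z^{-1}\Pi+\Pi^\perp$ leaves an isometric polynomial of degree at most $k-1$. Induction proves (a).

For $q=1$ we obtain a one-qubit circuit. Adjusting the phase of the second column of its first gate makes its determinant $z^k$. At $\zeta_c$ it then equals $\operatorname{diag}(U_c,\zeta_c^k/U_c)$, and the choice of $U_c$ gives any relative phase. □

### 3.2. The logarithmic factor

**Lemma 3 (Commuting rotations).** *For large $m$, the functions $s\mapsto\cos(\theta\cdot s)$, $\theta\in\mathbb R^m$, strictly shatter $\Omega(m\log m)$ points of $\{\pm1\}^m$.*

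**Proof.** For uniform $s$ we have $\mathbb E_s\cos(\psi\cdot s)=\prod_k\cos\psi_k$. If $\psi$ is uniform on the torus, Markov's inequality for the $m$th power shows that this product exceeds $0.01$ in modulus with probability at most $(C/\sqrt m)^m$.

Take independent uniform $\theta,\theta'$, and apply this to $\theta\pm\theta'$, $2\theta$, $2\theta'$ and $2\theta\pm2\theta'$. Outside the six exceptional events, $\xi=\cos(\theta\cdot s)\cos(\theta'\cdot s)$ satisfies $|\mathbb E_s\xi|\le0.01$ and $\mathbb E_s\xi^2\ge0.24$. Thus
$$\mathbb P_s(\xi<0)\ge(\mathbb E_s\xi^2-\mathbb E_s\xi)/2>0.1 .$$
On $N=\lceil m\log m\rceil$ independent points, the sign patterns of $\theta$ and $\theta'$ coincide with probability at most $6(C/\sqrt m)^m+0.9^N\le e^{-cN}$. Some choice of points therefore carries at least $e^{cN}$ strict patterns. Apply (F2). □

To gain the factor $4^n$ as well, we need a noncommutative version that tolerates a sparse set of inputs.

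Let $q\ge2$ be a power of two, let $Q=q^2$, and let $Z$ be the Pauli $Z$ operator on the first qubit of $\mathbb C^q$. Let $\lambda$ be a large power of $4$, let $m>1$ be a power of $\lambda$, and let $P$ be a multiple of $m$. The *scales* $h_1<\dots<h_J$ are the powers of $\lambda$ in $[\sqrt m,m]$. A *block* of scale $j$ is an integer interval $(s,s+h_j]\subseteq(0,P]$ with $h_j\mid s$.

A *query* $\chi=(j,s,t,a,b,y)$ consists of such a block, a position $t$ in its last quarter, indices $0\le a,b<q$, and bits $y_{s+1},\dots,y_t$. For $V,V',W_1,\dots,W_P\in U(q)$ define
$$F_W(\chi)=\sqrt q\,\langle b|V'\,Z^{y_t}W_t\cdots Z^{y_{s+1}}W_{s+1}\,V|a\rangle .$$

A *design* is a random measure $\nu$ of mass at most one on queries, defined on a finite probability space. Write
$$\langle g\rangle_j=J^2\,\mathbb E\iint g(\chi,\chi')\,d\nu\,d\nu ,$$
where the integral is over pairs of scale $j$ with the same block. For such a pair and an interval $T$ of positions relative to the block, put $\rho_T=3^{-\#\{k\in T:\,y_k\ne y'_k\}}$. Define two events:

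* $\mathcal A$: $a=a'$, and the bits agree on the first quarter;
* $\mathcal B$: $t=t'$, $b=b'$, and the bits agree on the third quarter.

The design is *good* if each scale has expected mass $1/(4J)$ and, for every $j$ and every possibly empty interval $T$ in the first half of a block,
$$\langle\rho_T\rangle_j\le\frac{16}{P}\big(h_j(3/4)^{|T|}+1\big),\tag{1}$$
$$\langle[\![\mathcal A]\!]\rangle_j,\ \langle[\![\mathcal B]\!]\rangle_j\le\frac{16}{qP},\tag{2}$$
$$\langle[\![\chi=\chi']\!]\rangle_j\le\frac{16}{QP}.\tag{3}$$

For example, draw $j,t,a,b,y$ uniformly, and discard the draw unless $t$ is in the last quarter of its block. The left sides are then at most $(h_j/P)(2/3)^{|T|}$, $h_j2^{-h_j/4}/(qP)$ and $1/(QP)$. So this *uniform design* is good.

**Lemma 4 (Noncommuting gates).** *There is an absolute choice of $\lambda$ with the following property. Let $\nu$ be a good design, and let $\omega(\chi)$ be unit complex numbers that may depend on its randomness. Then for some outcome of $(\nu,\omega)$ and some $V,V'$, $\tau\in\mathbb C$ and $\kappa\in\{1,\mathrm i\}$, the functions*
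$$\chi\mapsto\operatorname{Re}\big[\kappa\,\omega(\chi)(F_W(\chi)-\tau)\big],\qquad W\in U(q)^P,\tag{4}$$
*strictly shatter $\Omega(QPJ)$ queries in the support of $\nu$.*

**Proof.** Let $v$ be the largest number of queries strictly shattered in this way. We hide a Gaussian vector in the gates at each scale. We then show that one description of length $O(v)$ carries $\Omega(QP)$ information about each of at least half of these vectors. The recovery proceeds from coarse to fine precision, as in Kitaev's phase estimation [24].

*Step 1: random gates.* Take $V,V',W^0_1,\dots,W^0_P$ Haar distributed, independently of each other and of the design. Let $\eta\in(0,1)$ be a constant to be fixed in Step 4, and choose $\lambda$ with $(\sqrt\lambda-1)^{-1}\le\eta/4$. For $k$ in the second quarter of a block of scale $j$, set
$$\Theta^j_k=\frac1{\sqrt{Q-1}}\sum_\sigma\theta^j_{k\sigma}\,\sigma,\qquad W^j_k=\exp\big(\mathrm i\eta h_j^{-1/2}\Theta^j_k\big)W^{j-1}_k .$$
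Here $\sigma$ ranges over the nonidentity Pauli operators, and the $\theta^j_{k\sigma}$ are fresh independent standard Gaussians. For other $k$ put $W^j_k=W^{j-1}_k$. Each vector $\theta^j$ has $K=P(Q-1)/4$ coordinates, and each family $W^j$ again consists of independent Haar unitaries. Write $F^j=F_{W^j}$.

Wick's formula gives $\mathbb E\Theta^2=I$ and $\mathbb E\operatorname{Tr}\Theta^4/q\le3$. The law of $\Theta$ is invariant under negation and Pauli conjugation. For $0<\gamma\le1$ it follows that
$$\mathbb Ee^{\mathrm i\gamma\Theta}=\mu I,\qquad\mathbb E\,\Theta e^{\mathrm i\gamma\Theta}=\mathrm i\gamma\mu'I,\qquad\mu,\mu'\ge1-\gamma^2/2 .$$
Suppose that $U'$ arises from a product $U$ of unitaries by inserting $r$ independent factors $e^{\mathrm i\gamma\Theta}$. Let $U_1$ be its term linear in $\gamma$. In the inner product $\operatorname{Tr}(X^\dagger Y)/q$, independence gives
$$\mathbb E\|U'-U\|^2=2-2\mu^r\le r\gamma^2,\qquad\mathbb E\|U_1\|^2=r\gamma^2,\qquad\mathbb E\langle U_1,U'-U\rangle=r\gamma^2\mu'\mu^{r-1}.$$
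Consequently $\mathbb E\|U'-U-U_1\|^2\le r^2\gamma^4$. Averaging over $V,V'$ turns $q|\langle b|V'XV|a\rangle|^2$ into $\|X\|^2$, so these estimates apply to the functions $F^j$.

Fix $j$. On queries of scale $j$, let $\mathcal L\theta^j$ be the term of $F^j$ linear in $\theta^j$. At scale $j$ we have $r\gamma^2=\eta^2/4$. At a later scale $j'$ we have $r\gamma^2\le\eta^2\lambda^{j-j'}$. The triangle inequality yields, for every such query,
$$\mathbb E|\mathcal L\theta^j|^2=\frac{\eta^2}4,\qquad\big(\mathbb E|F^J-F^{j-1}-\mathcal L\theta^j|^2\big)^{1/2}\le\frac{\eta^2}4+\frac\eta{\sqrt\lambda-1}\le\frac{\eta^2}2.\tag{5}$$

*Step 2: the linear term has many large singular values.* Let $\nu_j$ be $J$ times the restriction of $\nu$ to scale $j$. Define the real symmetric $K\times K$ matrix $\Gamma$ by $\vartheta^{\mathsf T}\Gamma\vartheta=\int|\mathcal L\vartheta|^2d\nu_j$. We claim that
$$\mathbb E\operatorname{Tr}\Gamma=\eta^2/16,\qquad\mathbb E\operatorname{Tr}\Gamma^2\lesssim\eta^4/K,\tag{6}$$
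with a constant independent of $\eta$ and $\lambda$. The first statement follows from (5).

For the second, regard $\mathcal L$ also as a complex linear map into $L^2(\nu_j)$. Then $\Gamma=\operatorname{Re}\mathcal L^\dagger\mathcal L$, so $\operatorname{Tr}\Gamma^2\le\iint|\mathcal K|^2d\nu_j\,d\nu_j$, where $\mathcal K$ is the kernel of $\mathcal L\mathcal L^\dagger$. This kernel vanishes on pairs with different blocks.

Fix a pair with the same block, put $h=h_j$, and assume $t\le t'$. Split the products defining $F^{j-1}$ just after the gate $W^{j-1}_k$ acts, writing them as $\sqrt q\langle v_k|u_k\rangle$ and $\sqrt q\langle v'_k|u'_k\rangle$. The identity $\sum_\sigma\sigma X\sigma=q\operatorname{Tr}(X)I-X$ gives
$$\mathcal K=\frac{\eta^2qQ}{h(Q-1)}\sum_k\langle v_k|\,\Psi\big(|u_k\rangle\langle u'_k|\big)\,|v'_k\rangle ,$$
where $k$ runs over the second quarter. The map $\Psi$ has eigenvalue $\psi=1-1/Q$ on scalar matrices and $\psi=-1/Q$ on traceless matrices.

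We express the second moment through a Markov chain, a device familiar from random circuits [25]. The matrix $V|a\rangle\langle a'|V^\dagger$ evolves by conjugations with Haar gates, alternating with the maps $X\mapsto Z^{y_k}XZ^{y'_k}$. After each conjugation, split it into its scalar and traceless parts. These are inequivalent irreducible representations of $U(q)$. By Schur orthogonality, different sequences of choices are uncorrelated, and their second moments are the weights of the following two-state chain.

* The initial state is scalar with probability $[\![a=a']\!]/q$.
* If $y_k=y'_k$, the state is unchanged. Otherwise, scalar becomes traceless with probability $1$, and traceless becomes scalar with probability $1/(Q-1)$.
* If $t=t'$, the last conjugation is by $V'$. The final state has weight $[\![b=b']\!]/q$ if scalar, and $(1-[\![b=b']\!]/q)/(Q-1)$ if traceless.
* If $t<t'$, the additional Haar gate replaces $[\![b=b']\!]$ by a squared overlap of mean $1/q$. Both final weights are then $1/Q$.

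The chain is reversible for the distribution $\pi=(1/Q,1-1/Q)$. The function $\psi$ has $\pi$-mean zero, and it is an eigenfunction of each nontrivial transition with eigenvalue $-1/(Q-1)$. The initial density relative to $\pi$ is $1+A\psi$ and the final weight is $(1+B\psi)/Q$, where
$$A=\frac{q[\![a=a']\!]-1}{1-1/Q},\qquad B=[\![t=t']\!]\,\frac{q[\![b=b']\!]-1}{1-1/Q}.$$
Therefore
$$\mathbb E|\mathcal K|^2\lesssim\frac{\eta^4}{h^2}\sum_{k\le l}|E_{kl}|,\qquad E_{kl}=\mathbb E_\pi\big[(1+A\psi_{\rm initial})\,\psi_k\psi_l\,(1+B\psi_{\rm final})\big].$$

Let $r_1,r_2,r_3$ be $-1/(Q-1)$ raised to the number of differing bits in $(s,k)$, $[k,l)$ and $[l,t]$, respectively. Put $\alpha_0=(Q-1)/Q^2$ and $\alpha_1=1-2/Q$, so that $\psi^2=\alpha_0+\alpha_1\psi$. Conditioning on the states at $k$ and $l$ gives
$$E_{kl}=\alpha_0^2ABr_1r_3+\alpha_0r_2(1+\alpha_1Ar_1)(1+\alpha_1Br_3).$$

We have $|A|,|B|\le q$. Moreover $|Ar_1|\le4/3$ unless $a=a'$ and $r_1=1$, in which case $\mathcal A$ holds. Likewise $|Br_3|\le4/3$ unless $t=t'$, $b=b'$ and $r_3=1$, in which case $\mathcal B$ holds. If both exceptions occur, then either $\chi=\chi'$ or $|r_2|\le1/(Q-1)$. With $T_1$ denoting the first quarter, we obtain
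$$Q|E_{kl}|\lesssim\rho_{T_1}+\rho_{[k,l)}+q[\![\mathcal A]\!]+q[\![\mathcal B]\!]+Q[\![\chi=\chi']\!].$$
By (1)–(3), applying $\langle\cdot\rangle_j$ to the right side and summing over $k\le l$ gives $O(h^2/P)$. This proves (6).

Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at least $\eta^2/(32K)$. Then $\mathbb E\operatorname{Tr}(\Gamma\Pi)\ge\eta^2/32$. By (6) and Cauchy–Schwarz,
$$\mathbb E\operatorname{rank}\Pi\ge c_1K,\tag{7}$$
where $c_1\in(0,1]$ is independent of $\eta$ and $\lambda$.

*Step 3: a short description.* Let $S$ consist of the design randomness, $V$, $V'$ and $W^0$. Fix a finite $\epsilon$-net $\mathcal T$ of the disc $|\tau|\le r$. Almost surely, none of the values (4) with $W=W^J$ and $\tau\in\mathcal T$ is zero.

For each $(\tau,\kappa)$, use (F3) to choose, as a function of $S$, an $\epsilon'$-net under $\nu$ for the strict sign patterns of (4). Let $Y$ list the net elements nearest to the patterns of $W^J$. Let $\hat F(\chi)$ be a point of the disc consistent with all the listed signs at $\chi$, or $0$ if there is none.

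If those signs are correct and $|F^J(\chi)|\le r$, they determine the real and imaginary parts of $\omega(\chi)F^J(\chi)$ to within $2\epsilon$. Haar invariance gives $\mathbb E|F^J(\chi)|^4\le2$. Hence
$$\mathbb E\int|F^J-\hat F|^2d\nu\le8\epsilon^2+8r^2|\mathcal T|\epsilon'+8/r^2 .$$
Choose $r$, $\epsilon$ and then $\epsilon'$, depending only on $\eta$, so that this is at most $\eta^4$. The conditional entropy then satisfies $H(Y\mid S)\le C(\eta)v$.

*Step 4: recovery.* Since $\nu=J^{-1}\sum_j\nu_j$, at least half of the scales satisfy $\mathbb E\int|F^J-\hat F|^2d\nu_j\le2\eta^4$. For such a scale put $g=\hat F-F^{j-1}$. By (5),
$$\mathbb E\int|g-\mathcal L\theta^j|^2d\nu_j\le4\eta^4 .$$

Let $\hat\theta$ minimize $\int|g-\mathcal L\vartheta|^2d\nu_j$ over real $\vartheta\in\operatorname{ran}\Pi$. It is a function of $Y,S,\theta^1,\dots,\theta^{j-1}$. The images of $\operatorname{ran}\Pi$ and $\ker\Pi$ under $\mathcal L$ are orthogonal in the real inner product, so
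$$\mathbb E\|\hat\theta-\Pi\theta^j\|^2\le\frac{32K}{\eta^2}\cdot4\eta^4=128\eta^2K .$$
Because $\Pi$ is independent of $\theta^j$, (7) gives $\mathbb E\|\theta^j-\hat\theta\|^2\le(1-c_1+128\eta^2)K$. Take $\eta^2=c_1/256$. By (F4) and the chain rule,
$$C(\eta)v\ge H(Y\mid S)\ge\sum_jI(\theta^j;Y\mid S,\theta^1,\dots,\theta^{j-1})\ge\frac J2\cdot\frac{c_1K}4 .$$
Thus $v=\Omega(QPJ)$. □

From now on $\lambda$ is fixed, so $J=\Theta(\log m)$.

### 3.3. Proof of Theorem 2: narrow circuits

Lemma 2(b), with angles in $\{0,\pi\}$, initial state $|+\rangle$ and an $X$ measurement, shatters $\lfloor n_0/2\rfloor+1$ points. Unused uploads can act first on $|0\rangle$, where they only change the global phase. Since $D\le3^R(2n_0+1)$, this proves the theorem when $R$ is bounded. We assume henceforth that $R$ exceeds a sufficiently large absolute constant.

Put $\epsilon_0=10^{-4}$. Say that there are *few* features if $d\le R^{\epsilon_0}$, and *many* otherwise. Set
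$$N=R^{3\epsilon_0}\ \text{(few)},\qquad N=d^{2/\epsilon_0}\ \text{(many)}.$$
Let $\mathcal F$ be the set of features whose index is a multiple of $100$. Because the counts are sorted, $\mathcal F$ carries at least $L/100$ uploads.

*Addresses and switches.* Let $m$ be the largest power of $\lambda$ not exceeding $R^{\epsilon_0}$ (few) or $d/10$ (many), and let
$$\ell=\max\{1,\lfloor L/(200(m+d))\rfloor\}.$$
Then $m\gtrsim d$, $m\ell\gtrsim L$ and $\log m\gtrsim\log R$. If $\ell>1$, then $\sum_{i\in\mathcal F}\lfloor n_i/(2\ell)\rfloor\ge m$, so $\mathcal F$ has enough uploads for $m$ applications of Lemma 2. Setting $z_i=\zeta_c$ for all $i\in\mathcal F$ thus selects one of $\ell$ independently trainable lists of $m$ gates. We call $c$ the *address*. For $\ell=1$ no uploads are needed.

We can also insert up to $3m$ *switches*, each of which applies or omits a Pauli gate according to the input. With many features, give each switch its own feature outside $\mathcal F$ and take $z_i=\pm1$. With few features, Lemma 2 lets feature $1$ realize any prescribed list of at most $\sqrt R$ joint settings of the switches. This takes at most $6m\sqrt R\le R/d\le n_1$ uploads.

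*One qubit.* Starting from $|+\rangle$, apply a switch $X^{y_k}$ and then $R_Z(\theta_{k,c})$, for $k=1,\dots,m$. The expectation of $X$ is
$$\cos\Big(\sum_ks_k\theta_{k,c}\Big),\qquad s_k=(-1)^{y_1+\dots+y_k}.$$
Realize a shattered set of size $\Theta(m\log m)$ from Lemma 3 at every address. The parameters at different addresses are independent, so
$$\mathcal V\gtrsim\ell m\log m\gtrsim L\log R.\tag{8}$$

*Choice of $q$.* Let $q\ge2$ be the largest power of two with
$$q\le2^{n-5},\qquad q^2L\log(2+R)\le D.\tag{9}$$
If there is none, then $n\le5$ or $D<4L\log(2+R)$, and (8) proves the theorem. Otherwise it suffices to prove
$$\mathcal V\gtrsim q^2L\log R.\tag{10}$$

*The case $q\le N^4$.* Apply Lemma 4 to the uniform design, with $P=m$ and $\omega=1$. Fix the resulting $V,V',\tau,\kappa$ and a shattered set of size $\Theta(q^2m\log m)$. With few features, this size is below $\sqrt R$.

Use a register $\mathbb C^2\otimes\mathbb C^q$, whose first factor is a flag, and double it for Lemma 2(a). Prepare $|0\rangle|a\rangle$ by switches and apply $V$. For each $k$, apply the gate $W_{k,c}$ controlled by the flag, followed by a switch $Z^{y_k}$, with $y_k=0$ outside $(s,t]$. Further switches raise the flag before position $s+1$ and lower it after position $t$. Finally apply $V'$ and exchange $|b\rangle$ with $|0\rangle$ by switches. There are $2m+1+2\log q\le3m$ switches.

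Two additions now produce the output $\kappa(F_W(\chi)-\tau)$, and the last $L$ reads multiply it by $\prod_iz_i^{n_i}$. The total dimension is $4q+2\le2^{n-2}$. Lemma 1 gives $\mathcal V\gtrsim\ell q^2m\log m$, which is (10).

### 3.4. Proof of Theorem 2: wide circuits

Assume $q>N^4$. The target (10) may now be a constant fraction of $D$, so we cannot afford to lose a constant factor at each feature. We obtain $a$ by hashing the reads before a block and $b$ by hashing the reads after it, in the spirit of Slepian–Wolf coding [26].

*Step 1: the schedule.* Redefine $m$ as the largest power of $\lambda$ not exceeding $R^{\epsilon_0}$ (few) or $d^{1/4}$ (many). Let $\mathcal F'$ be $\mathcal F$ (few) or its first $\lceil\sqrt d\rceil$ members (many). We place some of the uploads in $M$ consecutive *cells*, grouped into *stages* of $m$ cells. There are three layouts.

**(I)** With few features, put $\ell=\lfloor L/(800m|\mathcal F'|)\rfloor\ge1$. Each $i\in\mathcal F'$ is the *address feature* of $\lfloor n_i/(2\ell m)\rfloor$ stages and gives $2\ell-2$ uploads to each of their cells. Every cell then receives $2\ell'-2$ uploads of feature $1$, where $\ell'=\lfloor\sqrt R\rfloor$.

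**(II)** With many features, if $\mathcal F'$ carries at least $L/200$ uploads, choose $\ell$ and the address features as in (I). Every cell then receives one upload of its own *bit feature*. The bit features are the last $M$ features.

**(III)** Otherwise $\mathcal F\setminus\mathcal F'$ carries at least $L/200$ uploads, and each of its members carries at most $L/(100\sqrt d)$. Put $\ell=1$, use no address feature, and take $\lfloor L/(200m)\rfloor$ stages. List the uploads of $\mathcal F\setminus\mathcal F'$ feature by feature, and deal the first $M$ of them cyclically to the stages, one per cell. There are at least $L/(100\sqrt d)$ stages, so the bit features within each stage are distinct.

In (I) and (II), the number of stages lies between $L/(800\ell m)$ and $L/(2\ell m)\le800|\mathcal F'|$. Thus the cells of (I) use at most $n_1/2$ uploads of feature $1$. In (II) we have $M\lesssim d^{3/4}$, so the bit features lie outside $\mathcal F'$. In (III) we have $M\le L\le200R$. With $P=M\ell$, all three layouts satisfy
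$$L/800\le P\le L,\qquad M+d\le N,\qquad\log R\lesssim J\le\log R.\tag{11}$$

The *base features* are those outside $\mathcal F$, excluding the bit features in (II). The schedule begins with a *prologue* containing, feature by feature, all their uploads that are not in cells. Next come the cells, and then the remaining uploads, feature by feature. The mirror image of the prologue at the end of a program is the *epilogue*. The word "cell" always refers to the first half of the program.

Put $\Delta=D/(2n_0+1)\ge\max\{R,3^{d-1}\}$. By the ordering of the counts, $\mathcal F\setminus\{0\}$ contributes at most $1\%$ of $\log\Delta$. So do the last $M$ features in (II). Together with (9), this gives
$$\prod_{i\ \rm base}(2n_i+1)\ge\Delta^{0.98},\qquad q^2\le3\Delta.\tag{12}$$

*Step 2: values and tests.* We restrict each feature to finitely many points, indexed by a *value* $v$ and depending on a small parameter $\delta>0$. A *test* is a pair $(f,f')$ of polynomials in $z$ of degree at most one such that, at each value, $|f'/f|$ tends to $0$ or $\infty$ as $\delta\to0$. Its *outcome* is $0$ or $1$, respectively. For each stage $g$ we make the following assignment.

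* The address feature $i$ of stage $g$ has values $0\le v<n_i$, with $z_i(v)=e^{\mathrm i(2\pi v/\ell+\delta v)}$. The address is $c=v\bmod\ell$; in (III) it is $0$. The pair $(z-z_i(v_0),\delta^2)$ tests whether $v=v_0$. Assign these $n_i$ tests to its reads in the second half.
* In (I), feature $1$ has values $0\le v<\lfloor n_1/2\rfloor$, placed in the same way with $\ell'$ in place of $\ell$. Assign all its equality tests in the prologue, and again in the epilogue. Attach an independent uniform string in $\{0,1\}^M$ to each residue modulo $\ell'$. The string attached to $v\bmod\ell'$ gives the bits $y_k$ of the cells.
* Every other feature has values $0\le v\le2n_i$, with $\tan(\phi_i/2)=\delta^{n_i+1/2-v}$. The pair $(z+1,\ \delta^{u-n_i-1}(z-1))$ has ratio $\delta^{u-v-1/2}$, so it tests whether $v\ge u$. Assign the thresholds $u=1,\dots,2n_i$ bijectively to its $2n_i$ reads.

The last assignment obeys two rules. A base feature has its odd thresholds in the prologue and its even thresholds in the epilogue. The read of a bit feature in a cell $k$ of stage $g$ has threshold $n_i+1$. Its outcome is the bit $y_k$, and $z_i\to(-1)^{y_k}$ as $\delta\to0$.

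All other reads have no test and count as outcome $0$. The assignment for base features does not depend on $g$. For them we use a separate parameter $\delta'$ in place of $\delta$.

*Step 3: the design.* Put $\alpha=\lfloor q/N^4\rfloor\ge q/(2N^4)$. Give every read an independent uniform coefficient in $\mathbb Z_\alpha$. Give prologue reads further coefficients in $\mathbb Z_J$, and epilogue reads further coefficients in $\mathbb Z_M$. Choose also a uniform offset in each of $\mathbb Z_J$ and $\mathbb Z_M$. All these choices are independent. Together with the strings in (I), they form the design randomness. The *hash* of a set of reads is the sum of the coefficients of those with outcome $1$.

Given this randomness, define $\nu$ by the following sampling procedure.

1. Draw the base values independently and uniformly. Let $j\in\{1,\dots,J\}$ be the offset plus the $\mathbb Z_J$-hash of the prologue. Let $t\in\{1,\dots,M\}$ be the offset plus the $\mathbb Z_M$-hash of the epilogue.
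2. Draw all other values independently and uniformly, using the assignment for the stage containing cell $t$.
3. Let $s$ be the largest multiple of $h_j$ with $s<t$. Discard the sample unless $t>s+3h_j/4$.
4. Let $a$ be the $\mathbb Z_\alpha$-hash of all reads before cell $s+1$, and $b$ that of all reads after cell $t$. Return the query $(j,\,cM+s,\,cM+t,\,a,\,b,\,y)$, where $y$ lists the bits of cells $s+1,\dots,t$.

Cells $s+1,\dots,t$ lie in one stage, since $h_j\mid m$. The offsets give each scale expected mass $1/(4J)$. To verify (1)–(3), draw two samples independently, given the same design randomness. Say that they *clash* if all their prologue outcomes agree or all their epilogue outcomes agree.

The odd thresholds split $2n_i+1$ values into $n_i$ pairs and a singleton, and so do the even thresholds. The probability of agreement at such a feature is
$$\frac{4n_i+1}{(2n_i+1)^2}\le(2n_i+1)^{-0.53}.$$
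Indeed, $5/9<3^{-0.53}$, and $(2n_i+1)^{0.47}>2$ for $n_i\ge2$. For feature $1$ in (I), the probability is $1/\lfloor n_1/2\rfloor$, which obeys the same bound. By (12),
$$\mathbb P(\text{clash})\le2\Delta^{-0.51}\le4\Delta^{-0.01}/q\le N^{-10}/q .$$

Consider first the clashing pairs. Two samples in the same stage have the same address with conditional probability at most $2/\ell=2M/P$. Clashing pairs therefore contribute at most $2N^{-7}/(qP)$ to $\langle1\rangle_j$, which suffices for (1) and (2).

For (3), note that the outcomes outside cells $s+1,\dots,t$, together with $y$, determine all values. Two different samples with the same $j,s,t,y$ thus have $a=a'$ and $b=b'$ with probability at most $1/\alpha$. Such clashing pairs contribute at most $4N^{-3}/(QP)$. Each individual sample has probability at most $15/D$, because only the address feature and feature $1$ have reduced ranges, by factors of at most $3$ and $5$. Identical samples therefore contribute at most $15J/D\le15/(QP)$, by (9) and (11).

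Now consider the other pairs. Conditional on their base values and the strings, $j,t,j',t'$ are independent and uniform. The probability that both have scale $j$, a given start $s$ and the same address is at most $J^{-2}(h_j/M)^2(2/\ell)$. In (II) and (III), the bits within a stage are independent of each other and of the address. Each differs between the two samples with probability $2n_i(n_i+1)/(2n_i+1)^2\ge4/9$. In (I), the two strings are independent and uniform unless the residues coincide, which has probability at most $2/\ell'\le N^{-10}$.

Average over the bits and sum over $s$. For any interval $T$ in the first three quarters, the contribution to $\langle\rho_T\rangle_j$ is at most
$$\frac{2h_j}P\big((3/4)^{|T|}+N^{-10}\big).$$
This completes (1). Since $h_j\ge\sqrt m$, we have $(3/4)^{h_j/4}\le N^{-10}$. Agreement of the bits on one of these quarters therefore contributes at most $4N^{-9}/P$.

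The coefficients in $\mathbb Z_\alpha$ are still free. They make $a=a'$ an event of probability $1/\alpha$. When $t=t'$, they make $b=b'$ an independent event of the same probability. The contributions to (2) and (3) are at most $8N^{-5}/(qP)$ and $16N^{-1}/(QP)$. Hence the design is good.

*Step 4: a program for the design.* Fix the design randomness. On the vector space with basis indexed by a hash group, let $S_r$ be translation by $r$. A read with test $(f,f')$ and coefficient $r$ is represented by $f(z)I+f'(z)S_r$. At each value, this is a nonzero scalar times $I+o(1)$ or $S_r+o(1)$, according to the outcome. A read without a test is represented by $I$.

For a run of $k$ consecutive reads of one feature, the product of these matrices is a polynomial $\sum_{u=0}^kC_uz^u$. A program applies it using one fresh register. Each read multiplies the old register by $z$, and after $u$ reads the program adds $C_u$ times the old register to the fresh one. Call a sequence of such registers a *chain*. We cut runs at the boundaries of cells and halves, so there are at most $2(d+2M)\le4N$ runs.

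The program has the following parts, listed in register order.

1. A prologue chain over $\mathbb Z_J\times\mathbb Z_\alpha$ starts at $|\text{offset},0\rangle$.
2. For each $0\le s<M$, an input chain copies the result of the prologue and continues the $\mathbb Z_\alpha$-hash through cell $s$. It uses the tests of the stage containing cell $s+1$. Just before that cell, it is added to the workspace through the map
$$|j,a\rangle\mapsto\Lambda^s\,[\![h_j\mid s]\!]\,(V|a\rangle,0,1),$$
where $\Lambda$ is a large parameter.
3. The workspace is $\mathbb C^q\oplus\mathbb C^q\oplus\mathbb C$. In cell $k$, its first two summands undergo the interpolation of $c\mapsto W_{cM+k}$ from Lemma 2(a). They then undergo the interpolation of $Z^{y_k}$ in (I), or one read on the $-1$ eigenspace of $Z$ in (II) and (III). The last summand is left unchanged.
4. For each $1\le t\le M$, an output chain starts just after cell $t$, before the next addition to the workspace. Its initial vector is the image of the workspace under
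$$(u,u',w)\mapsto\big(\sqrt q\,\langle b|V'|u\rangle-\tau w\big)_{b\in\mathbb Z_\alpha}.$$
It continues until the epilogue, with the tests of the stage containing cell $t$ and with inverse translations.
5. Output chain $t$ is added to component $t$ of an epilogue chain over $\mathbb Z_M\times\mathbb Z_\alpha$, which also uses inverse translations. The output is $\kappa$ times its final coordinate $(\text{offset},0)$.

There are at most $3N$ chains, each with at most $5N$ registers of dimension at most $N\alpha$. Their total dimension is at most $15N^3\alpha\le q$. The whole program thus has dimension at most $3q+3\le2^{n-2}$.

Run the program on a retained sample with labels $j,s,t$ and query $\chi$, and take three limits in order.

* Let $\delta'\to0$. After division by nonzero scalars, the prologue and epilogue become exact translations. Only scale $j$ and output chain $t$ contribute. In particular, the additions to the workspace at times strictly between $s$ and $t$ vanish.
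* Divide by $\Lambda^s$ and let $\Lambda\to\infty$. The workspace evolves unitarily between additions, so the contributions from times before $s$ vanish.
* Let $\delta\to0$. After division by nonzero scalars, input chain $s$ delivers $V|a\rangle$ and output chain $t$ selects $b$. The cells between them apply the product in the definition of $F_W(\chi)$.

There are finitely many samples. Hence, along a suitable sequence of $(\delta,\Lambda,\delta')$,
$$p(x)\prod_iz_i^{-n_i}=\kappa\,w(x)\big(F_W(\chi)-\tau+o(1)\big)$$
for all of them. The scalar $w(x)\ne0$ does not depend on $W,V,V',\tau,\kappa$. By unitarity, the error is at most $o(1)(1+|\tau|)$ uniformly in $W,V,V'$.

Pass to a subsequence on which all phases $w(x)/|w(x)|$ converge. For each query in the support of $\nu$, choose one sample producing it, and let $\omega(\chi)$ be the limiting phase of that sample.

Lemma 4 now supplies an outcome of the design with $\Omega(QPJ)$ strictly shattered queries. This involves finitely many strict inequalities, so far enough along the subsequence the programs strictly shatter the corresponding inputs. Lemma 1 and (11) give (10), which proves Theorem 2. □

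## 4. Discussions

### 4.1. Applicability of the bounds

Theorem 1 holds for every circuit in the model, at any variational depth. Theorem 2 shows that no bound depending only on the width and the upload counts can improve on it by more than a constant factor. The constant in Theorem 2 has not been optimized.

**Corollary 1 (Mixed states and trainable observables).** *If the initial density matrix and the observable are also trainable, the largest VC dimension is still $\Theta(\min\{D,4^nL\log(2+R)\})$.*

**Proof.** The outputs remain real trigonometric polynomials of degree at most $n_i$ in $\phi_i$, a space of dimension $D$. In the proof of Theorem 1, the two Hermitian matrices add $2\cdot4^n$ real variables and raise the degree by two. The lower bound is inherited. □

The lower bound chooses the order of the uploads and allows arbitrary unitaries, so a particular ansatz may have a smaller dimension. The construction for wide circuits has very small margins and gives no guarantee for a limited number of measurement shots. Unlike the bound $D$, the width-dependent upper bound is not claimed for circuits with noise channels between the uploads.

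### 4.2. Comparison with the previous results

The two theorems immediately locate the width at which the bound of [4] becomes sharp.

**Corollary 2 (Saturation width).** *Let $n_*=\frac12\log\big[D/(L\log(2+R))\big]$. Then $\mathcal V=\Theta(D\min\{1,4^{\,n-n_*}\})$.*

They also close the gap between $2d+1$ and $3^d$ at every width.

**Corollary 3 (One upload per feature).** *If all $n_i=1$, then $\mathcal V=\Theta(\min\{3^d,\ 4^nd\log(d+1)\})$.*

In this case a fixed number of qubits gives order $d\log d$. The order $3^d$ is reached with $\frac{\log3}2d-\frac12\log(d\log d)+O(1)\approx0.79d$ qubits.

For one feature we have $R=0$, and our result is consistent with the exact value $2L+1$ [12, 13]. Two features already behave differently. If each is uploaded $r$ times, then
$$\mathcal V=\Theta\big(\min\{r^2,\ 4^nr\log(r+2)\}\big).$$
Thus a single qubit with two real inputs has VC dimension superlinear in its number of parameters. Maass [27] found the analogous phenomenon for threshold networks.

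### 4.3. Dependence on the number of variational gates

Decomposing all $L+1$ trainable unitaries takes $G=O(4^nL)$ two-qubit gates. The gate-counting bound $O(G\log G)$ then gives $O(4^nL(n+\log L))$. Theorem 1 replaces $n+\log L$ by $\log(2+R)$, and Theorem 2 shows that this remaining factor is necessary at every width below saturation. For circuits with far fewer trainable gates, the bounds of [9–11] can be smaller.

## 5. Conclusion

The largest VC dimension in quantum circuit learning with single-qubit encoding rotations is $\Theta(\min\{D,4^nL\log(2+R)\})$, uniformly in the width, the number of features and the upload counts. It remains open to determine the optimal constants, the joint dependence on the number of trainable gates, and the corresponding law at a prescribed classification margin.
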